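# A Trust Region Method without Accurate Models: Global Convergence for Regular Functions and Proximal Point Rates for Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Key Words:** nonsmooth optimization, trust region methods, global convergence, weak convexity, Łojasiewicz inequality

**Abbreviated Title:** Trust Region Methods without Accurate Models

## Abstract

We give a deterministic trust region (TR) method that uses only function values and single subgradients, and that adapts the shape of its region as well as the radius. If the objective function is locally Lipschitz, is regular or semialgebraic, and has a bounded initial level set, then every accumulation point is stationary. Suppose in addition that it is weakly convex on bounded sets and satisfies a Łojasiewicz inequality with exponent $\theta\in[1/2,1)$. Then the iterates converge at the rates known for the exact proximal point method, with every oracle call counted. For $\theta=1/2$ the rate is linear. The method uses no constant of the problem other than the dimension, and the constants in the rates depend on the dimension.

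We also determine what a region of fixed shape requires. Consider a regular semialgebraic function of at least two variables, with continuous convex semialgebraic first-order models. The classical algorithm is globally convergent under all linear perturbations and all levels of inexactness if and only if the models are uniformly accurate from above.

## 1 Introduction

A trust region method for the problem

$$\min f(x),\qquad f:R^n\to R \text{ locally Lipschitz},\tag{1}$$

ordinarily asks its user for a local model that reproduces the nonsmoothness of $f$. Dennis, Li and Tapia (1995) asked how little such a model needs to know. They sought one theory for all regular functions, based on first-order agreement between the model and $f$ at the current point.

Their *basic TR algorithm* uses a fixed norm $\|\cdot\|$ and models $m(x,p)(s)$ of $f(x+s)$, where the parameter $p$ lies in a set $P$. It selects a step with $\|s_k\|\le\delta_k$ and

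$$pred_k=f(x_k)-m(x_k,p_k)(s_k)\ \ge\ \tau\max_{\|s\|\le\delta_k}\,[f(x_k)-m(x_k,p_k)(s)].\tag{2}$$

It stops if $pred_k=0$, and otherwise forms $r_k=[f(x_k)-f(x_k+s_k)]/pred_k$. If $r_k\le c_0$, it keeps $(x_k,p_k)$ and multiplies the radius by $\rho_0$. If $r_k>c_0$, it takes the step and chooses any $p_{k+1}\in P$. The radius is then multiplied by $\rho_1$ if $r_k>c_1$ and is otherwise kept. The constants satisfy $0<\tau\le1$, $0<c_0<c_1<1$ and $0<\rho_0<1<\rho_1$.

We show in §2.4 that pointwise agreement is not enough for this algorithm, and we identify the missing condition for convex semialgebraic models. Our main result is that no accurate model is needed once the shape of the region may change.

The new method uses an *oracle* which, given $y$, returns $f(y)$ and an arbitrary element of the generalized gradient $\partial f(y)$. It maintains a vector $q_k$ and a positive definite matrix $B_k$. Write

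$$\|d\|_k=(d^TB_kd)^{1/2},\qquad \|g\|_k^*=(g^TB_k^{-1}g)^{1/2},\qquad \delta_k=\lambda_{\min}(B_k)^{-1/2}.$$

The trust region is the ellipsoid $\|s\|_k\le1$, and its radius $\delta_k$ is its longest semi-axis. Put $\gamma=1/(50n)$, $B_0=I$ and $q_0=0$. Iteration $k$ of the *reshaping TR algorithm* is as follows.

**STEP 1:** Minimize $q_k^Ts$ over the trust region. Thus $s_k=-B_k^{-1}q_k/\|q_k\|_k^*$, with $s_k=0$ if $q_k=0$.

**STEP 2:** For $t=1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ in turn, call the oracle at $y_k=x_k+ts_k$ to obtain $g_k\in\partial f(y_k)$. Let $\hat x_k$ be whichever of $y_k$ and $x_k+s_k$ has the smaller function value, and put

$$ared_k=f(x_k)-f(\hat x_k),\qquad \nu_k=\|g_k\|_k^*+\delta_k^2 .$$

If $ared_k\ge\gamma\nu_k/4$, the iteration is *successful*. If not, but $g_k^Ts_k\ge-\gamma\nu_k/2$, it is *unsuccessful*. If neither test holds, try the next $t$.

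**STEP 3:** In a successful iteration set

$$x_{k+1}=\hat x_k,\qquad B_{k+1}=\tfrac1{16}\,(B_k+3\delta_k^{-2}I),\qquad q_{k+1}=\tfrac14\, q_k.\tag{3}$$

In an unsuccessful iteration set $x_{k+1}=x_k$ and

$$B_{k+1}=B_k+\gamma\Big(\frac{g_kg_k^T}{\nu_k^2}+\frac{I}{\nu_k}\Big),\qquad q_{k+1}=(1-\gamma^2)\Big(q_k+\frac{\gamma\, g_k}{2\nu_k}\Big).\tag{4}$$

A success doubles the radius and lengthens the shorter axes by a factor of up to four. An unsuccessful iteration shrinks the region and flattens it against the new subgradient. The linear model $q_k^Ts$ need not agree with $f$ even to first order.

Assuming that the initial level set is bounded, we establish three properties.

1. If $f$ is regular or semialgebraic, every accumulation point is stationary (Theorem 4.3).
2. If $f$ is weakly convex on bounded sets, each iteration makes a bounded number of oracle calls. On average, an iteration achieves a fixed fraction of the optimal decrease in the proximal subproblem for $f$ itself, up to one additive logarithmic term (Theorem 4.4).
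3. If such an $f$ also has Łojasiewicz exponent $\theta\in[1/2,1)$, the whole sequence converges. After $N$ oracle calls, the distance to the limit is exponentially small in $N$ when $\theta=1/2$, and is $O(N^{-(1-\theta)/(2\theta-1)})$ otherwise (Theorem 4.6).

The assumptions and the result for a fixed norm are in §2. Earlier methods are compared with ours in §3. The three properties are proved in §4, and §5 discusses their limitations.

## 2 Assumptions

### 2.1 Notation and Terminology

We write $|\cdot|$ for the Euclidean norm and follow Clarke (1983). The set $\partial f(x)$ is nonempty, compact and convex, and the map $\partial f$ is locally bounded and upper semicontinuous. A point $x$ is *stationary* if $0\in\partial f(x)$.

**Definition 2.1** *A locally Lipschitz function $f$ is regular if, for all $x$ and $d$, the one-sided derivative $f'(x;d)$ exists and equals $\max\{g^Td: g\in\partial f(x)\}$.*

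**Definition 2.2** *The function $f$ is weakly convex on bounded sets if for every open ball there is $\mu\ge0$ such that $f+\frac\mu2|\cdot|^2$ is convex on that ball.*

Such a function is regular. For $y,z$ in the ball and $g\in\partial f(y)$, it satisfies

$$f(z)\ge f(y)+g^T(z-y)-\tfrac\mu2|z-y|^2.\tag{5}$$

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is.

### 2.2 Assumptions on the Objective Function

**Assumption 2.1:** The function $f$ is locally Lipschitz, and it is regular or semialgebraic.

**Assumption 2.2:** The level set $L_0=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.3:** The function $f$ is weakly convex on bounded sets.

**Assumption 2.4:** There is $\theta\in[1/2,1)$ such that every stationary point $\bar x\in L_0$ has a neighborhood on which, for some $c>0$,

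$$\operatorname{dist}(0,\partial f(z))\ge c\,(f(z)-f(\bar x))^\theta\qquad\text{whenever } f(z)>f(\bar x).\tag{6}$$

Assumption 2.3 implies Assumption 2.1. If (6) holds with an exponent below $1/2$, it also holds with $1/2$. A semialgebraic function that satisfies Assumptions 2.2 and 2.3 satisfies Assumption 2.4. This follows from the nonsmooth Łojasiewicz inequality of Bolte, Daniilidis and Lewis (2007) and compactness.

The following quantities appear only in the analysis. Let

$$\Delta=f(x_0)-\min f,\qquad \bar\delta=1+4\sqrt{\Delta/\gamma}.$$

Let $X$ be a closed ball that contains every point within distance $\bar\delta$ of $L_0$, and let $L$ bound the norms of all subgradients on $X$. Under Assumption 2.3, choose $\mu$ for an open ball containing $X$, and put $\Lambda=\mu+1$.

An unsuccessful iteration does not increase the radius. A successful one has $\delta_{k+1}=2\delta_k$ and

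$$|x_{k+1}-x_k|^2\le\delta_k^2\le\nu_k\le\frac4\gamma\,[f(x_k)-f(x_{k+1})].\tag{7}$$

Hence $x_k\in L_0$ and $\delta_k\le\bar\delta$ for all $k$, and every oracle call is made in $X$.

### 2.3 Finite Termination of the Search

**Lemma 2.3** *Under Assumption 2.1, STEP 2 terminates. Under Assumptions 2.2 and 2.3, it makes at most $\max(1,200n\mu)$ oracle calls.*

**Proof.** Drop the index $k$ and let $\varphi(t)=f(x+ts)$. The search stops at any $t$ for which

$$g^Ts\ge\varphi(1)-\varphi(0)-\gamma\delta^2/4.\tag{8}$$

Indeed, if the first test fails, then $\varphi(0)-\varphi(1)\le ared<\gamma\nu/4$, and (8) gives the second test.

For almost every $t$, every $g\in\partial f(x+ts)$ satisfies $g^Ts=\varphi'(t)$. For regular $f$, apply Definition 2.1 with $d=\pm s$ wherever $\varphi'(t)$ exists. For semialgebraic $f$, this is the chain rule of Davis, Drusvyatskiy, Kakade and Lee (2020). One such point $t_0\in(0,1)$ has $\varphi'(t_0)\ge\varphi(1)-\varphi(0)$. By upper semicontinuity, (8) holds for all $t$ near $t_0$ and all $g\in\partial f(x+ts)$. The dyadic numbers are dense, so the search terminates.

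For the second assertion, let $J\ge1$ be the least power of two with $J\ge2\mu/\gamma$. The first $J$ trial values are $1/J,\dots,J/J$ in some order. For one of them, $J[\varphi(t)-\varphi(t-1/J)]\ge\varphi(1)-\varphi(0)$. At this value, (5) gives

$$g^Ts\ge\varphi(1)-\varphi(0)-\mu\delta^2/(2J),$$

which implies (8). Finally, $J\le\max(1,4\mu/\gamma)$. □

### 2.4 A Condition Equivalent to Convergence with a Fixed Norm

This subsection concerns the basic TR algorithm and is independent of §4. For $v\in R^n$, the *problem tilted by $v$* has objective function $f(x)+v^Tx$ and models $m(x,p)(s)+v^T(x+s)$.

**Theorem 2.4** *Let $n\ge2$, let $f$ be regular and semialgebraic, and let $P$ be nonempty, compact and semialgebraic. Let $m(x,p)(s)$ be continuous and semialgebraic in $(x,p,s)$ and convex in $s$, with*

$$m(x,p)(0)=f(x),\qquad m(x,p)'(0;d)=f'(x;d).$$

*Fix the norm and the constants $c_0,c_1,\rho_0,\rho_1$. The following are equivalent.*

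*(a) For every $v\in R^n$ and $\tau\in(0,1]$, every accumulation point of every run of the basic TR algorithm on the tilted problem is stationary for that problem.*

*(b) For every bounded set $S$ and $\varepsilon>0$ there is $\delta>0$ such that*

$$f(x+s)\le m(x,p)(s)+\varepsilon|s|\qquad\text{for } x\in S,\ p\in P,\ |s|\le\delta.$$

**Proof.** Rescale the norm so that $\|s\|\le|s|\le K_0\|s\|$. The error $E=f(x+s)-m(x,p)(s)$ is unaffected by tilting.

*(b) implies (a).* We may take $v=0$. Suppose that $x^*$ is a nonstationary accumulation point. The optimal predicted reduction at radius one is continuous in $(x,p)$ and positive on $\{x^*\}\times P$. Convexity therefore gives $\eta>0$ and a ball $U$ about $x^*$ such that

$$pred_k\ge\tau\eta\min(\delta_k,1)\qquad\text{when } x_k\in U.$$

By (b), there is $\hat\delta>0$ such that $r_k>c_1$ when $x_k\in U$ and $\delta_k\le\hat\delta$.

Since $f(x_k)\ge f(x^*)$, the radii of the accepted steps that start in $U$ have a finite sum. The iterates come arbitrarily close to $x^*$, so they eventually remain in $U$. But then the radii are bounded away from zero and infinitely many steps are accepted. This is a contradiction.

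*(a) implies (b).* Suppose that (b) fails. Then there are $\varepsilon>0$, $x_j\to\bar x$, $p_j\in P$ and nonzero $s_j\to0$ with $E\ge4\varepsilon|s_j|$. Let $\ell>0$ be a Lipschitz constant for $f$ near $\bar x$, and also for $m(x,p)(\cdot)$ on the Euclidean unit ball for all $p\in P$ and $x$ near $\bar x$. Such a constant exists because the models are convex and locally uniformly bounded.

Directional differentiability at $\bar x$ gives

$$|f(x+s)-f(x)-f'(\bar x;s)|\le2\ell|x-\bar x|+o(|s|).\tag{9}$$

Since $m(\bar x,p)(s)\ge f(\bar x)+f'(\bar x;s)$, it follows that $x_j\ne\bar x$ for large $j$.

Put $K=4\ell/\varepsilon$. If $|s_j|>K|x_j-\bar x|$, choose $\lambda\in(0,1)$ with $|\lambda s_j|=K|x_j-\bar x|$. Convexity and two applications of (9) yield

$$\begin{aligned}m(x_j,p_j)(\lambda s_j)-f(x_j)&\le\lambda[f(x_j+s_j)-f(x_j)]-4\varepsilon|\lambda s_j|\\&\le f(x_j+\lambda s_j)-f(x_j)-(3\varepsilon-o(1))|\lambda s_j|.\end{aligned}$$

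We may therefore assume that $0<|s_j|\le K|x_j-\bar x|$ and $E\ge2\varepsilon|s_j|$.

These conditions are semialgebraic. By semialgebraic choice, they hold along a semialgebraic curve $(x(t),p(t),s(t))$, defined for all small $t>0$, with $|x(t)-\bar x|=t$. A semialgebraic function of $t$ is continuously differentiable for small $t>0$, and both it and its derivative have limits in $[-\infty,\infty]$ as $t\downarrow0$. See van den Dries (1998) for these facts.

Put $\sigma(t)=|s(t)|=O(t)$. Then $\sigma'$ is bounded near zero, and $x'(t)\to e$ and $s(t)/\sigma(t)\to d$ for unit vectors $e$ and $d$. If $d=\pm e$, add to $s(t)$ a small fixed vector orthogonal to $e$, multiplied by $\sigma(t)$, and redefine $\sigma$ and $d$. In this way we arrange that $d$ and $e$ are linearly independent and that $E\ge\varepsilon\sigma(t)$.

Let $\omega$ be the limit of $[m(x(t),p(t))(s(t))-f(x(t))]/\sigma(t)$. Choose $V\ge3\ell$ with $(V-2\ell)/(V+2\ell)>c_1$, and choose $v$ with

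$$v^Td=-\omega-\varepsilon/2,\qquad v^Te=V.$$

Since $V>\ell$, the point $\bar x$ is not stationary for the tilted problem. Choose $b\in(0,1/2]$ so that $b\sigma(t)\le t/2$ and $b|\sigma'(t)|\le1/2$ for small $t$. At $(x(t),p(t))$, with $t$ small and radius $\delta$, select the step as follows.

- If $\delta\ge\sigma(t)$, use $s(t)$. Its predicted reduction is $(\varepsilon/2+o(1))\sigma(t)$. Its actual reduction is smaller by $E$ and is therefore negative. The step is rejected.
- If $\delta<\sigma(t)$, use $x(t-b\delta)-x(t)=b\delta(-e+o(1))$. Both reductions lie between $(V-2\ell)b\delta$ and $(V+2\ell)b\delta$. The step is accepted and the radius becomes $\rho_1\delta$. Take $p(t-b\delta)$ as the next parameter, and note that $\sigma(t-b\delta)\ge\sigma(t)/2$.

Start with a small $t_0$ and $\delta_0=\sigma(t_0)$. By induction, $x_k=x(t_k)$ and $\delta_k\le2\rho_1\sigma(t_k)$. Both kinds of step thus predict at least a fixed positive multiple of $\delta_k$. No feasible step predicts more than $(\ell+|v|)K_0\delta_k$. Hence (2) holds throughout with a fixed $\tau>0$.

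Infinitely many steps are accepted. If $t_k$ were bounded away from zero, so would be $\sigma(t_k)$ and $\delta_k$, and each accepted step would reduce $t_k$ by a fixed amount. Therefore $t_k\to0$ and $x_k\to\bar x$, which contradicts (a). □

For example, on $R^2$ let $f(x)=|x^1|$ and $m(x)(s)=|2x^1+s^1|-|x^1|$, where the superscript denotes the first coordinate. These data and all their tilts satisfy the five assumptions of Dennis, Li and Tapia (1995). But $E=|s|$ at $s=(-2x^1,0)$, so (b) fails. Their Theorem 4.3 therefore needs an additional hypothesis. The proof of their Theorem 4.1 uses the first-order estimate uniformly in $x$, although only a pointwise estimate is assumed.

## 3 Case Studies

### 3.1 Composite Problems

Dennis, Li and Tapia examine the methods of Fletcher; Powell and Yuan; Zhang, Kim and Lasdon; Duff, Nocedal and Reid; and El Hallabi and Tapia. In each case the objective function can be written as $f=h\circ F$, with $h$ finite and convex and $F$ continuously differentiable. Such a function is regular, so Assumption 2.1 holds.

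If $F'$ is locally Lipschitz, Assumption 2.3 holds too. Indeed, every subgradient at $y$ has the form $g=F'(y)^Tw$ with $w\in\partial h(F(y))$, and

$$f(z)\ge f(y)+w^T(F(z)-F(y))=f(y)+g^T(z-y)+O(|z-y|^2)$$

uniformly on bounded sets.

When $h$, $F$ and $F'$ are available separately, one can minimize the model $h(F(x)+F'(x)s)$. Cartis, Gould and Toint (2011) obtain an $O(\varepsilon^{-2})$ evaluation bound in this way. Drusvyatskiy, Ioffe and Lewis (2021) treat general uniformly accurate models and the error bounds behind linear convergence. We obtain the same orders in $\varepsilon$ without access to the decomposition, at the cost of constants that depend on $n$.

### 3.2 TR Methods for General Lipschitz Functions

Condition (b) of Theorem 2.4 is the *strictness* condition under which Apkarian, Noll and Ravanbod (2016) prove convergence of a bundle TR method. Its sufficiency is thus essentially known, and the contribution of Theorem 2.4 is its necessity.

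Those authors, and Christof, De los Reyes and Meyer (2020), give examples in which a model built from derivatives at the current point leads to a nonstationary limit. Their methods remedy this with models that contain information about a neighborhood. The reshaping algorithm needs no such model.

### 3.3 Rates from Subgradients Alone

The rates in Theorem 4.6 are those proved by Attouch and Bolte (2009) for the proximal point method, whose steps are exact solutions of nonsmooth subproblems. Atenas, Sagastizábal, Silva and Solodov (2023) prove a linear rate for the serious steps of a bundle method on weakly convex functions, under an error bound. See also Xu, Li and Pong (2026). A rate for serious steps does not account for the oracle calls made between them.

With all calls counted, Liao and Zheng (2025) obtain a dimension-free $O(\varepsilon^{-4})$ bound for weakly convex functions. Zhang and Sra (2025) obtain linear convergence for convex piecewise smooth functions with quadratic growth. Davis and Jiang (2022) obtain a local, randomized, dimension-free $O(\log^3(1/\varepsilon))$ bound at minimizers with quadratic growth and a suitable active manifold. They ask whether the Łojasiewicz inequality alone permits a linearly convergent subgradient method beyond the case $\theta=0$.

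In fixed dimension, one can solve each proximal subproblem by a cutting plane method, given an upper bound on $\mu$. Davis, Drusvyatskiy, Lee, Padmanabhan and Ye (2022) make a related use of cutting planes. The standard analysis pays a logarithm for every subproblem, and so gives $O(\log^2(1/\varepsilon))$ calls when $\theta=1/2$.

Theorem 4.6 gives $O(\log(1/\varepsilon))$ calls. It needs no convexity, piecewise smoothness, active manifold, isolated solution or knowledge of $\mu$. It answers the question of Davis and Jiang for weakly convex functions with $\theta\le1/2$, provided that the rate is allowed to depend on $n$.

### 3.4 Rescaling Methods

The algorithm draws on several earlier ideas. Contracting a metric along subgradients goes back to space dilation and the ellipsoid method; see Shor (1985) and Nemirovski and Yudin (1983). Aggregated subgradients appear in Wolfe (1975), and Vlček and Lukšan (2001) combine them with a variable metric. Judging a step by derivative information at the trial point resembles the retrospective test of Bastin et al. (2010).

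The update (4) is related to the second-order perceptron of Cesa-Bianchi, Conconi and Gentile (2005). Comparing a determinant with the norms of feasible directions is the technique used for conic feasibility by Dunagan and Vempala (2008) and by Dadush, Végh and Zambelli (2020). Here that comparison is carried through all iterations of a nonconvex problem, without restarts, while the set of good directions moves.

## 4 Convergence Analysis

We measure displacements by the sublinear function

$$W_k(d)=\|d\|_k+q_k^Td.$$

The first lemma shows that $W_k$ is comparable to the TR norm. It also shows that the shortest axis of the region is at least of order $\delta_k^2$.

**Lemma 4.1** *Under Assumptions 2.1 and 2.2, we have $\|q_k\|_k^*\le1/2$ for all $k$. Moreover, for all $d$,*

$$\tfrac12\|d\|_k\le W_k(d)\le\tfrac32\|d\|_k,\qquad \|d\|_k\le(\delta_k^{-1}+L\delta_k^{-2})\,|d|.\tag{10}$$

**Proof.** The bound on $q_k$ holds initially. A success preserves it because $B_{k+1}\succeq B_k/16$.

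In an unsuccessful iteration, put $u=g_k/\nu_k$. Then $\|u\|_k^*\le1$, and the second test in STEP 2 gives $u^TB_k^{-1}q_k\le\frac\gamma2\|q_k\|_k^*\le\frac\gamma4$. Hence

$$\big(\|q_k+\tfrac\gamma2u\|_k^*\big)^2\le\tfrac14(1+2\gamma^2).\tag{11}$$

Since $(1-\gamma^2)^2(1+2\gamma^2)\le1$ and $B_{k+1}\succeq B_k$, the bound is again preserved. The first part of (10) follows.

Next let $\lambda_k=\delta_k^{-2}$ and $S_k=\lambda_{\max}(B_k)-\lambda_k$. We claim that $S_k\le L^2\lambda_k^2/2$. Initially $S_0=0$. A success divides both $S_k$ and $\lambda_k^2$ by 16. In an unsuccessful iteration, $\lambda_{k+1}\ge\lambda_k+\gamma/\nu_k$ and $\lambda_k\ge1/\nu_k$. Therefore

$$S_{k+1}\le S_k+\gamma L^2/\nu_k^2,\qquad \lambda_{k+1}^2\ge\lambda_k^2+2\gamma/\nu_k^2 .$$

This proves the claim, which implies the second part of (10). □

Fix a number $A\ge1$ and put $R=A/\gamma\ge50$. For a nonempty compact set $D\subset R^n$, define

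$$M_k(D)=\max_{d\in D}W_k(d),\qquad \Phi_k(D)=8\log\,(R+M_k(D))-\frac1{2n}\log\det B_k .$$

In our applications $D$ is a set of desirable displacements. The potential $\Phi_k(D)$ will decrease in every iteration, except in successful ones at which $D$ already lies in a fixed multiple of the trust region.

**Lemma 4.2** *Under Assumptions 2.1 and 2.2, the following hold.*

*(a) If $D$ contains a ball of radius $r$, then $\Phi_k(D)\ge\log(r/2)$.*

*(b) If iteration $k$ is unsuccessful and*

$$g_k^Td+|d|^2\le A\nu_k\qquad\text{for all } d\in D,\tag{12}$$

*then $\Phi_{k+1}(D)\le\Phi_k(D)-\gamma^2$.*

*(c) If iteration $k$ is successful and $\|e\|_k\le1$, then $\Phi_{k+1}(D-e)\le\Phi_k(D)+2$. If also $M_k(D)\ge5R$, then $\Phi_{k+1}(D-e)\le\Phi_k(D)-1/3$.*

**Proof.** (a) Some $d\in D$ has $\|d\|_k\ge r\lambda_{\max}(B_k)^{1/2}$. Hence $M_k(D)\ge\frac r2(\det B_k)^{1/(2n)}$. Since $R\ge1$, we also have $8\log(R+M_k(D))\ge\log M_k(D)$.

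(b) Fix a nonzero $d\in D$, and put

$$w=\|d\|_k,\qquad a=g_k^Td/\nu_k,\qquad b=|d|^2/\nu_k.$$

Then $|a|\le w$, $b\le|d|^2/\delta_k^2\le w^2$ and $a+b\le A$. In particular $a\le A$ and $b\le\min(w^2,A+w)$. Treating the cases $w\le1$ and $w\ge1$ separately gives $b/(2w)\le A$. By (4) and (11),

$$\|d\|_{k+1}=(w^2+\gamma a^2+\gamma b)^{1/2}\le w+\tfrac\gamma2|a|+\gamma A,$$

$$q_{k+1}^Td\le q_k^Td+\tfrac\gamma2a+\gamma^2w.$$

Add these inequalities, and use $|a|+a\le2A$ and $w\le2W_k(d)$. The result is

$$W_{k+1}(d)\le(1+2\gamma^2)W_k(d)+2\gamma A,$$

which also holds for $d=0$. Since $\gamma A=\gamma^2R$, we obtain

$$R+M_{k+1}(D)\le(1+2\gamma^2)(R+M_k(D)).$$

Now put $\alpha=\|g_k\|_k^*/\nu_k$. For positive semidefinite $Y$ we have $\det(I+Y)\ge1+\operatorname{tr}Y$, and also $\operatorname{tr}B_k^{-1}\ge\delta_k^2$. Thus

$$\frac{\det B_{k+1}}{\det B_k}\ge1+\gamma\Big(\alpha^2+\frac{\delta_k^2}{\nu_k}\Big)=1+\gamma(\alpha^2+1-\alpha)\ge1+\tfrac34\gamma .$$

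We have $1/(2n)=25\gamma$ and $\log(1+\frac34\gamma)\ge0.7\gamma$. The change in $\Phi$ is therefore at most $16\gamma^2-17.5\gamma^2\le-\gamma^2$.

(c) By (3), $B_k/16\preceq B_{k+1}\preceq B_k/4$. The determinant term in $\Phi$ thus increases by at most $\log4$. Moreover,

$$W_{k+1}(d)\le\tfrac12\|d\|_k+\tfrac14q_k^Td=\tfrac14W_k(d)+\tfrac14\|d\|_k\le\tfrac34W_k(d).$$

Hence $M_{k+1}(D-e)\le\frac34(M_k(D)+\frac32)$, and the change in $\Phi$ is at most $9/R+\log4<2$.

If $M_k(D)\ge5R$, the same bound gives $R+M_{k+1}(D-e)\le\frac45(R+M_k(D))$. The change is then at most $8\log\frac45+\log4<-\frac13$. □

We can now prove global convergence.

**Theorem 4.3** *Under Assumptions 2.1 and 2.2, every accumulation point of the iterates of the reshaping TR algorithm is stationary.*

**Proof.** Suppose that $x^*$ is a nonstationary accumulation point. Separate $0$ from $\partial f(x^*)$, take a short vector in the resulting descent direction, and use upper semicontinuity. This gives $r>0$, $\eta>0$ and a closed ball $D$ of positive radius such that

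$$g^Td+|d|^2\le-\eta\qquad\text{for } d\in D,\quad g\in\partial f(y),\quad |y-x^*|\le2r.\tag{13}$$

Choose $A\ge1$ so that $L|d|+|d|^2\le Ar^2$ on $D$. Let $U$ be the closed ball of radius $r$ about $x^*$, and consider an iteration with $x_k\in U$.

If the iteration is unsuccessful, then (12) holds. This follows from (13) when $\delta_k\le r$, and from $\nu_k>r^2$ when $\delta_k>r$.

If it is successful and $k$ is large, then $\nu_k$ and $\delta_k$ are as small as we please, by (7). Thus (13) applies, and

$$\eta\le-g_k^Td\le\nu_k\|d\|_k\le2\nu_kM_k(D).$$

It follows that $M_k(D)\ge5R$. Lemma 4.2, with $e=0$, now shows that

$$\Phi_{k+1}(D)\le\Phi_k(D)-\gamma^2\qquad\text{for all large } k \text{ with } x_k\in U.\tag{14}$$

On the other hand, Lemma 4.2(a), (10) and $\delta_k\le\bar\delta$ give a constant $C_1$ such that

$$-C_1\le\Phi_k(D)\le C_1+16\log(1/\delta_k)\qquad\text{for all } k.\tag{15}$$

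Take a large $k$ with $|x_k-x^*|\le r/2$. By (14) and (15), there is a first $l>k$ with $x_l\notin U$. For $k\le i<l$,

$$\gamma^2(l-i)\le\Phi_i(D)-\Phi_l(D)\le2C_1+16\log(1/\delta_i).$$

Hence $\delta_i\le C_2\exp(-\gamma^2(l-i)/16)$, with $C_2$ independent of $k$. Put $\varepsilon_k=\sup_{i\ge k}|x_{i+1}-x_i|$, which tends to zero by (7). Then

$$\frac r2\le|x_l-x_k|\le\sum_{j=1}^\infty\min\big(\varepsilon_k,\ C_2\exp(-\gamma^2j/16)\big).$$

The right side tends to zero as $k\to\infty$, by dominated convergence. This is a contradiction. □

We turn to rates, and assume that $f$ is weakly convex on bounded sets. For $x\in L_0$, define

$$F_x(z)=f(z)+\Lambda|z-x|^2,\qquad G(x)=f(x)-\min_{z\in X}F_x(z).$$

Thus $G(x)$ is the optimal decrease in the proximal subproblem. If $z^*$ is the minimizer, strong convexity gives

$$\tfrac\Lambda2|z-z^*|^2\le F_x(z)-F_x(z^*)\qquad\text{for } z\in X.\tag{16}$$

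In particular $\Lambda|x-z^*|^2\le2G(x)$. If $G(x)<\Lambda/2$, then $z^*$ is interior to $X$, so $2\Lambda(x-z^*)\in\partial f(z^*)$. In that case

$$|z^*-x|\le\sqrt{2G(x)/\Lambda},\qquad \operatorname{dist}(0,\partial f(z^*))\le\sqrt{8\Lambda G(x)},\qquad f(z^*)\ge f(x)-3G(x).\tag{17}$$

The next theorem is an averaged form of condition (2), with $f$ as its own model. The logarithmic term occurs once, rather than once for each proximal step.

**Theorem 4.4** *Under Assumptions 2.2 and 2.3, let $j\le k$, and suppose that $G(x_j),\dots,G(x_k)$ are positive. Then*

$$k-j\le C\Lambda n^4\sum_{i=j}^{k-1}\frac{f(x_i)-f(x_{i+1})}{G(x_i)}+2500\,n^2\Big[\beta_j+\log\Big(1+\frac{L+\Lambda}{G(x_k)}\Big)\Big].\tag{18}$$

*Here $C$ is an absolute constant, $\beta_j$ does not depend on $k$, and $\beta_0\le9\log(100n\Lambda+\operatorname{diam}X)$.*

**Proof.** Take $A=2\Lambda$, so that $R=2\Lambda/\gamma$. Define the compact convex sets and potentials

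$$K_i=\{z\in X: F_{x_i}(z)\le f(x_i)\},\qquad \Psi_i=\Phi_i(K_i-x_i).$$

Write $G_i=G(x_i)$, and let $z_i^*$ be the minimizer of $F_{x_i}$ on $X$.

Let $z\in X$ and $d=z-x_i$. We have

$$f(y_i)\ge f(x_i)-ared_i,\qquad g_i^T(y_i-x_i)\le\|g_i\|_i^*,\qquad |z-y_i|^2\le2|d|^2+2\delta_i^2.$$

Inserting these bounds in (5), applied at $y_i$, gives

$$g_i^Td+|d|^2\le F_{x_i}(z)-f(x_i)+ared_i+\Lambda\nu_i.\tag{19}$$

*Unsuccessful iterations.* Here $ared_i<\nu_i$, so (19) implies (12) on $K_i-x_i$. The iterate does not change, and therefore $\Psi_{i+1}\le\Psi_i-\gamma^2$.

*Successful iterations.* Put $e=x_{i+1}-x_i$. Suppose that $M_i(K_i-x_i)<5R$. Then $\|z_i^*-x_i\|_i\le10R$, and (19) at $z_i^*$, together with (7), yields

$$G_i\le ared_i+(\Lambda+10R)\nu_i\le81\Lambda\gamma^{-2}\,ared_i.$$

Whether or not $M_i(K_i-x_i)<5R$, Lemma 4.2(c) therefore gives

$$\Phi_{i+1}(K_i-x_{i+1})\le\Psi_i-\frac13+\frac{189\Lambda}{\gamma^2}\,\frac{ared_i}{G_i}.\tag{20}$$

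We must still replace $K_i$ by $K_{i+1}$. Let $z\in K_{i+1}\setminus K_i$, and write $F_{x_i}(z)=f(x_i)+\kappa G_i$ with $\kappa>0$. Applying (16) at $z$ and at $x_i$ gives $\Lambda|z-x_i|^2\le4(2+\kappa)G_i$. Since $F_{x_{i+1}}(z)\le f(x_i)$,

$$\begin{aligned}\kappa G_i&\le F_{x_i}(z)-F_{x_{i+1}}(z)\le2\Lambda|z-x_i||e|\\&\le\frac{\Lambda|z-x_i|^2}{2000}+2000\Lambda|e|^2\le\frac{(2+\kappa)G_i}{500}+2000\Lambda|e|^2.\end{aligned}$$

Consequently

$$\kappa\le\bar\kappa:=\frac1{200}+\frac{2100\Lambda|e|^2}{G_i}.$$

By convexity, the point $z'=(z+\kappa z_i^*)/(1+\kappa)$ belongs to $K_i$. Furthermore,

$$z-x_{i+1}=(1+\kappa)(z'-x_{i+1})-\kappa(z_i^*-x_{i+1}).$$

By (10), $W_{i+1}(-d)\le3W_{i+1}(d)$ for all $d$. Sublinearity now gives

$$M_{i+1}(K_{i+1}-x_{i+1})\le(1+4\bar\kappa)\,M_{i+1}(K_i-x_{i+1}).$$

Thus $\Psi_{i+1}\le\Phi_{i+1}(K_i-x_{i+1})+32\bar\kappa$. Combine this with (20), using $32/200<1/6$ and $|e|^2\le4\,ared_i/\gamma$. For an absolute constant $C'$, we obtain

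$$\Psi_{i+1}\le\Psi_i-\gamma^2+\frac{C'\Lambda}{\gamma^2}\,\frac{f(x_i)-f(x_{i+1})}{G_i}.\tag{21}$$

This inequality holds for both kinds of iteration.

*A lower bound on $\Psi_k$.* For $|u|\le1$, we have $x_k+u\in X$ and $F_{x_k}(x_k+u)\le f(x_k)+L+\Lambda$. Put $r=G_k/(G_k+L+\Lambda)$. By convexity, $(1-r)z_k^*+r(x_k+u)\in K_k$. Hence $K_k$ contains a ball of radius $r$, and $\Psi_k\ge\log(r/2)$.

Summing (21) and dividing by $\gamma^2$ proves (18), with $\beta_j=\Psi_j+\log2$. The bound on $\beta_0$ follows from $B_0=I$ and $q_0=0$. □

**Corollary 4.5** *Under Assumptions 2.2 and 2.3, let $0<\varepsilon\le1$. Within*

$$O\Big(\frac{\Lambda^2n^4\Delta}{\varepsilon^2}+n^2\log\frac{n\Lambda(1+L+\operatorname{diam}X)}{\varepsilon}\Big)$$

*iterations, some iterate is within distance $\varepsilon/(2\Lambda)$ of a point $z$ with $\operatorname{dist}(0,\partial f(z))\le\varepsilon$. The implied constant is absolute.*

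**Proof.** By (17), it suffices that $G(x_i)\le\varepsilon^2/(8\Lambda)$. If this fails for all $i\le k$, then the sum in (18), with $j=0$, is at most $8\Lambda\Delta/\varepsilon^2$. The bound on $k$ follows. □

We now state the main result on rates.

**Theorem 4.6** *Under Assumptions 2.2 through 2.4, the iterates of the reshaping TR algorithm satisfy $\sum_k|x_{k+1}-x_k|<\infty$ and converge to a stationary point $x^*$.*

*(a) If $\theta=1/2$, there is $\zeta\in(0,1)$ such that $f(x_k)-f(x^*)=O(\zeta^{2k})$ and $|x_k-x^*|=O(\zeta^k)$.*

*(b) If $1/2<\theta<1$, then*

$$f(x_k)-f(x^*)=O\big(k^{-1/(2\theta-1)}\big),\qquad |x_k-x^*|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*Estimates of the same form hold with $k$ replaced by the total number of oracle calls.*

**Proof.** Let $f^*=\lim f(x_k)$ and $a_k=f(x_k)-f^*$. If some $a_k$ is zero, no later iteration is successful. The sequence is then eventually constant, and its limit is stationary by Theorem 4.3. We may therefore assume that every $a_k$ is positive.

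The accumulation points form a compact set of stationary points on which $f=f^*$. Hence (6) holds on a neighborhood of this set, with a single constant $c$ and with $f^*$ in place of $f(\bar x)$.

We claim that there is $c'>0$ such that

$$G(x_k)\ge c'a_k^{2\theta}\qquad\text{for all large } k.\tag{22}$$

This is clear when $G(x_k)\ge a_k/6$, since $a_k\le1$ eventually. Otherwise, for large $k$, (17) shows that $z_k^*$ lies in the above neighborhood and that $f(z_k^*)-f^*\ge a_k/2$. Then (6) and (17) give $8\Lambda G(x_k)\ge c^2(a_k/2)^{2\theta}$. This proves (22).

Fix $j$ such that (22) holds for all $k\ge j$. Since $\{a_i\}$ is nonincreasing,

$$\sum_{i=j}^{k-1}\frac{a_i-a_{i+1}}{a_i^{2\theta}}\le\int_{a_k}^{a_j}u^{-2\theta}\,du .$$

Theorem 4.4 now gives $k=O(\log(1/a_k))$ if $\theta=1/2$, and $k=O(a_k^{1-2\theta})$ if $\theta>1/2$. These are the asserted rates for the function values.

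By (7), $|x_{i+1}-x_i|^2\le4(a_i-a_{i+1})/\gamma$ for every $i$. In case (a), the steps are therefore bounded by a geometric sequence. In case (b), the Cauchy–Schwarz inequality gives

$$\sum_{i=k}^{2k-1}|x_{i+1}-x_i|\le(4ka_k/\gamma)^{1/2}=O\big(k^{-(1-\theta)/(2\theta-1)}\big),$$

and we sum this over $k,2k,4k,\dots$. In both cases the sequence has finite length and converges at the stated rate. Its limit is stationary by Theorem 4.3. The statement about oracle calls follows from Lemma 2.3. □

## 5 Conclusions

With a region of fixed shape, convex semialgebraic first-order models in two or more variables give convergence for all tilts and all $\tau$ exactly when they are uniformly accurate from above. If the shape may change, function values and single subgradients suffice for every regular function with a bounded initial level set. On weakly convex functions with Łojasiewicz exponent $\theta\in[1/2,1)$, the same algorithm attains the proximal point rates in terms of oracle calls.

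The results have three limitations.

- The necessity proof in Theorem 2.4 uses a large tilt and a small $\tau$. It does not characterize convergence on a single problem with exact steps.
- The constants in §4 were chosen for ease of proof, and we report no numerical experiments. Some dependence on $n$ is unavoidable in a linear rate, even for strongly convex Lipschitz functions (Nemirovski and Yudin (1983)). We do not claim that the factor $n^4$ in (18) is necessary.
- When (6) holds with an exponent below $1/2$, we prove only linear convergence, whereas exact proximal steps can converge faster.
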